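# LARGE DEVIATIONS OF L- AND R-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

For a *fixed* error $\varepsilon>0$, the inaccuracy rate of a translation equivariant estimator cannot exceed Sievers' bound. It is shown that in every log concave shift family, and for every $\varepsilon$, a linear combination of order statistics attains this bound. The result takes the form of a finite sample inequality with absolute constants. Among positive continuous densities, attainment with nonnegative weights characterizes log concavity.

Rank estimators behave differently. In smooth symmetric log concave families they attain the bound exactly for small $\varepsilon$ and cannot attain it for large $\varepsilon$. In the logistic family the Hodges–Lehmann estimator is optimal for all $\varepsilon$ up to a critical value between $\pi$ and $4.5$, and for no larger $\varepsilon$.

*AMS subject classifications.* Primary 62F12; secondary 60F10, 62G30.

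*Key words and phrases.* Inaccuracy rate, Sievers' bound, order statistics, signed ranks, log concavity, transportation inequality.

## 1. Introduction

Let $p$ be a Lebesgue density on $\mathbb R$ and let $P_\theta$ have density $p(x-\theta)$. Write $\mathbb P_\theta$ for the law of an i.i.d. sequence $X_1,X_2,\dots$ from $P_\theta$. All estimators of $\theta$ considered here are translation equivariant. Fix $\varepsilon>0$ and put

$$C=-\log\inf_{0<\alpha<1}\int p^\alpha(x-\varepsilon)\,p^{1-\alpha}(x+\varepsilon)\,dx. \tag{1.1}$$

**PROPOSITION 1.1** (Sievers, 1978; Kester and Kallenberg, 1986, Lemma 3.1). *Every estimator $\{T_n\}$ satisfies*
$$\liminf_{n\to\infty} n^{-1}\log\mathbb P_0(|T_n|>\varepsilon)\ge -C.$$

We say that $\{T_n\}$ *attains Sievers' bound* at $\varepsilon$ if the limit exists and equals $-C$.

When $p>0$, the integral in (1.1) is strictly convex in $\alpha$ and equals 1 at both endpoints. From now on $\alpha\in(0,1)$ denotes its minimizer. Define

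$$V=-\log p,\qquad \psi(x)=V(x+\varepsilon)-V(x-\varepsilon),\qquad g(x)=e^{C+\alpha\psi(x)}p(x+\varepsilon),\qquad W=-\log g.$$

Then $g$ is a density. Let $G$ denote its law as well as its distribution function. Minimality of $\alpha$ gives $\int\psi\,dG=0$. If $K$ denotes Kullback–Leibler information and $\psi$ is $Q$-integrable, then

$$\begin{aligned}K(Q,P_{-\varepsilon})&=C+K(Q,G)+\alpha\textstyle\int\psi\,dQ,\\ K(Q,P_{\varepsilon})&=C+K(Q,G)-(1-\alpha)\textstyle\int\psi\,dQ.\end{aligned}\tag{1.2}$$

For log concave $p$ the M-estimator based on $\psi$ attains the bound; see Huber (1968) and Sievers (1978). Kester and Kallenberg (1986), referring to Kester (1985), note that in regular cases the influence curve of an optimal estimator at $G$ must be proportional to $\psi$. In their Example 3.3 this condition suggests a trimmed mean for the double exponential density, and a calculation special to that density proves it optimal.

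The condition is only of first order, whereas a large deviation rate is a global minimum. It nevertheless selects one candidate from each of the two other classical classes of estimators. We ask when these candidates are optimal:

(i) the linear combination of order statistics (L-estimator) with weight function proportional to $\psi'\circ G^{-1}$;

(ii) the signed rank estimator (R-estimator) with scores generated by $\psi\circ G^{-1}$.

Large deviation theorems for L-statistics are given by Groeneboom, Oosterhoff and Ruymgaart (1979) and Boistard (2007). The optimal L-estimators known to us are the mean of a normal sample, the trimmed mean just mentioned, and estimators built from sample extremes for densities with a jump; cf. Hayashi (2002, Lemma 2). For rank procedures, Sievers (1978) discusses the computation of rates and Nikitin (1994) studies local efficiencies. We know of no exact optimality result for them at a fixed error.

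In more recent work, Gupta, Lee, Price and Valiant (2023) construct finite sample minimax estimators from the likelihood. Compton and Valiant (2025) reach the two-point testing bound up to logarithmic factors. Wang and Gao (2026) reach it up to constant factors for *unknown* symmetric log concave $p$, using order statistics with data dependent weights. Here $p$ is known, the weights are nonrandom, and the exponent is exact.

Section 2 shows that candidate (i) is optimal for all positive log concave $p$ and all $\varepsilon$, and then removes the positivity assumption. Section 3 contains converse results. In Section 4 candidate (ii) is found to be optimal for small errors only. All negative results use the following standard change of measure; cf. Bahadur, Gupta and Zabell (1980).

**LEMMA 1.2.** *Let $\{T_n\}$ attain Sievers' bound. If $K(Q,P_{-\varepsilon})<C$, then $Q^n(T_n<0)\to1$. If $K(Q,P_\varepsilon)<C$, then $Q^n(T_n>0)\to1$.*

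**PROOF.** Let $K(Q,P_{-\varepsilon})<c<C$. By the law of large numbers, $dQ^n/dP^n_{-\varepsilon}\le e^{nc}$ with $Q^n$-probability tending to 1. Hence
$$Q^n(T_n>0)\le e^{nc}\,\mathbb P_0(T_n>\varepsilon)+o(1)\to0.$$
The set $\{T_n=0\}$ is Lebesgue null by equivariance. The second assertion is proved in the same way. □

## 2. L-estimators in log concave families

An *L-estimator* has the form
$$L_n=\sum_{i=1}^n w_iX_{i:n}-m,\qquad \sum_{i=1}^n w_i=1,$$
with constants $w_i$ and $m$ that may depend on $n$. For positive log concave $p$, put $q_k=G^{-1}(k/n)$ and

$$\kappa=\int\psi'\,dG,\qquad w_i=\frac1\kappa\int_{q_{i-1}}^{q_i}\psi'\,dG,\qquad m=\frac1\kappa\int t\psi'(t)\,dG(t). \tag{2.1}$$

Derivatives are taken from the right. To see that the integrals exist, note that
$$W=(1-\alpha)V(\cdot+\varepsilon)+\alpha V(\cdot-\varepsilon)-C$$
is convex, so $W$ and $(1+|t|)W'$ are $G$-integrable. Now $V$ is bounded below, and $V'(t+\varepsilon)$ and $V'(t-\varepsilon)$ have the same sign for large $|t|$. Therefore $V(t\pm\varepsilon)$ and $(1+|t|)V'(t\pm\varepsilon)$ are also $G$-integrable. Since $\psi$ is locally Lipschitz, nondecreasing and nonconstant, $\kappa>0$ and $w_i\ge0$.

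**THEOREM 2.1.** *Let $p$ be positive and log concave, and let $L_n$ be given by* (2.1). *For all $n\ge1$ and $\varepsilon>0$,*

$$\mathbb P_0(|L_n|>\varepsilon)\le 60\,n^{3/2}e^{-nC}. \tag{2.2}$$

*In particular $\{L_n\}$ attains Sievers' bound. If $V$ is Lipschitz, the probability is $O(n^{-1/2}e^{-nC})$ for fixed $\varepsilon$.*

**COROLLARY 2.2.** *For every log concave density, positive or not, and all $n$ and $\varepsilon$, some L-estimator with nonnegative weights satisfies* (2.2). *If $p$ is symmetric about 0, one can take $m=0$.*

**REMARK 2.1.** The order $n^{-1/2}e^{-nC}$ is the smallest possible. By the Neyman–Pearson lemma, every estimator has error probability at least $\mathbb P_{-\varepsilon}(\sum\psi(X_i)\ge0)$, which is of this order by Bahadur and Ranga Rao (1960).

**REMARK 2.2.** When $m=0$ the estimator is also scale equivariant. For observations with density $\sigma^{-1}p((x-\theta)/\sigma)$, (2.2) then bounds the probability that $|L_n-\theta|>\varepsilon\sigma$, although $L_n$ does not involve $\sigma$. Thus in a symmetric log concave family an unknown scale causes no loss of rate at any fixed standardized error.

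The idea behind the proof is that Kullback–Leibler information with respect to a log concave law is a convex functional of the quantile function. This is the displacement convexity of McCann (1997), and it makes the first order condition sufficient. We give a direct finite sample argument. The next lemma serves only to make the constant in (2.2) absolute.

**LEMMA 2.3.** *With $\lambda=\alpha\kappa$ we have $\sup g\le\lambda(10+3/C)$.*

**PROOF.** Let $f=p(\cdot+\varepsilon)$ have distribution function $F$, and put $\bar p=\sup p$. The ratio $r=g/f$ is nondecreasing and $\lambda=\int r'f\,dx$. The lemma follows from the three inequalities

$$C\le2\varepsilon\lambda,\qquad \varepsilon\bar p\le 2C+\log2,\qquad \sup g\le2\lambda+2\bar p. \tag{2.3}$$

For the first, let $\varphi=F^{-1}\circ G$, so that $g=f(\varphi)\varphi'$. By monotonicity of the likelihood ratios, $G$ lies stochastically between $P_{-\varepsilon}$ and $P_\varepsilon$. Thus $0\le t-\varphi(t)\le2\varepsilon$. Convexity of $V$, the inequality $\log y\le y-1$ and an integration by parts give
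$$C=K(G,P_{-\varepsilon})\le\int\{V'(t+\varepsilon)(t-\varphi)+\varphi'-1\}\,dG=\alpha\int\psi'(t)(t-\varphi)\,dG\le2\varepsilon\lambda .$$

For the second, translate $p$ so that 0 is a mode. For $x,y\ge0$ log concavity gives $p(x+y)\le p(x)p(y)/\bar p$. Hence the hazard rate is at least $\bar p$ on $(0,\infty)$, and
$$P_0((\varepsilon,\infty))\le P_0((0,\infty))\,e^{-\varepsilon\bar p}.$$
The same holds for the left tail. Applying the Cauchy–Schwarz inequality on each half line,
$$e^{-C}\le\int\sqrt{p(x+\varepsilon)p(x-\varepsilon)}\,dx\le P_0((\varepsilon,\infty))^{1/2}+P_0((-\infty,-\varepsilon))^{1/2}\le\sqrt2\,e^{-\varepsilon\bar p/2}.$$

For the third, let $a$ be the median of $f$ and $b$ a mode of $g$. Since $\int_a^\infty rf\le1$, we have $r(a)\le2$. If $b\le a$, then $g(b)\le2\bar p$. Suppose $b>a$. Concavity of $f\circ F^{-1}$ gives $f(a)\ge\bar p/2$, so $f\ge f(b)/2$ on $[a,b]$. Therefore
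$$\lambda\ge\tfrac12f(b)\{r(b)-2\}\ge\tfrac12g(b)-\bar p.\qquad\square$$

**PROOF OF THEOREM 2.1.** Let $x_1<\dots<x_n$ and $\Delta_k=x_{k+1}-x_k$. The function $V(\cdot+\varepsilon)=C+W+\alpha\psi$ is convex, so for every $t$
$$V(x_i+\varepsilon)\ge C+W(t)+\alpha\psi(t)+\{W'(t)+\alpha\psi'(t)\}(x_i-t).$$
Integrate over $(q_{i-1},q_i)$ with respect to $n\,dG(t)$ and sum over $i$. We have $\int\psi\,dG=0$, $\int tW'\,dG=1$ and
$$\sum_{i=1}^n x_i\int_{q_{i-1}}^{q_i}W'\,dG=\sum_{i=1}^n x_i\{g(q_{i-1})-g(q_i)\}=\sum_{k=1}^{n-1}g(q_k)\Delta_k .$$
Writing $\gamma=g\circ G^{-1}$, we obtain

$$\prod_{i=1}^n p(x_i+\varepsilon)\le\exp\Big\{-nC+n+n\int_0^1\log\gamma\,du-n\sum_{k=1}^{n-1}\gamma(k/n)\Delta_k-n\lambda L_n(x)\Big\}. \tag{2.4}$$

The map $x\mapsto(L_n,\Delta_1,\dots,\Delta_{n-1})$ preserves Lebesgue measure because $\sum w_i=1$. Multiply (2.4) by $n!$ and integrate over $L_n>0$ and all $\Delta_k>0$. This gives

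$$\mathbb P_{-\varepsilon}(L_n>0)\le\frac{n!\,e^n}{n^n}\,\frac{e^{-nC}}{\lambda}\exp\Big\{n\int_0^1\log\gamma\,du-\sum_{k=1}^{n-1}\log\gamma(k/n)\Big\}.$$

Since $\gamma'=-W'\circ G^{-1}$, both $\gamma$ and $\log\gamma$ are concave. Apply Jensen's inequality on the intervals of length $1/n$ centred at $k/n$, $1\le k<n$, and on the two remaining intervals of length $1/(2n)$. Together with $n!\le e\,n^{n+1/2}e^{-n}$ this yields

$$\mathbb P_0(L_n>\varepsilon)=\mathbb P_{-\varepsilon}(L_n>0)\le\frac{e\sqrt n}{\lambda}\Big\{\gamma\Big(\frac1{4n}\Big)\gamma\Big(1-\frac1{4n}\Big)\Big\}^{1/2}e^{-nC}. \tag{2.5}$$

Replacing $p(x)$ by $p(-x)$ leaves $C$ unchanged and replaces $L_n(x)$ by $-L_n(-x)$, so the lower tail is covered as well. By Lemma 2.3,
$$\mathbb P_0(|L_n|>\varepsilon)\le2e\sqrt n\,(10+3/C)\,e^{-nC}.$$
If $nC>4$, then $2e(10+3/C)\le60n$. If $nC\le4$, the right-hand side of (2.2) exceeds 1. This proves (2.2). The last assertion follows from (2.5) and $\gamma(u)\le\min(u,1-u)\sup|V'|$. □

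**PROOF OF COROLLARY 2.2.** Take $V=-\log p$ lower semicontinuous and put $V_k(x)=\inf_y\{V(y)+k|x-y|\}$. These functions are finite and convex, they increase to $V$, and $e^{-V_1}$ is integrable. Hence the densities $p_k\propto e^{-V_k}$ converge to $p$ pointwise and in $L^1$. Dominated convergence for each $\alpha$ in (1.1) gives $\limsup e^{-C_k}\le e^{-C}$.

Fix $n$. We may assume that the right-hand side of (2.2) is less than 1. The constants $m$ in (2.1) belonging to $p_k$ are then bounded, by tightness and Theorem 2.1. Choose a subsequence along which they and the weights converge. By Fatou's lemma the limiting estimator satisfies (2.2). If $p$ is symmetric, so is each $p_k$, and $m=0$ throughout. □

**EXAMPLE 2.1.** For $p(x)=\frac12e^{-|x|}$ we have $\psi'=2$ on $(-\varepsilon,\varepsilon)$ and $\psi'=0$ for $|x|>\varepsilon$. Moreover $G(-\varepsilon)=\frac12(1+\varepsilon)^{-1}$. So (2.1) gives the trimmed mean of Kester and Kallenberg, with fractional weights at the trimming points.

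**EXAMPLE 2.2.** For the logistic density $p(x)=\frac14\cosh^{-2}(x/2)$, the function $\psi$ increases from $-2\varepsilon$ to $2\varepsilon$, and
$$\psi'(x)=\frac{2\sinh\varepsilon}{\cosh x+\cosh\varepsilon}=4\sinh\varepsilon\,\sqrt{p(x+\varepsilon)p(x-\varepsilon)}.$$
It follows that

$$C=\log\frac{\sinh\varepsilon}{\varepsilon},\qquad \tfrac12\psi=\varepsilon(2G-1). \tag{2.6}$$

The optimal weight function is proportional to $\sinh(\varepsilon u)\sinh(\varepsilon(1-u))$. After normalization it tends, as $\varepsilon\to0$, to the classical efficient weight function $6u(1-u)$.

## 3. The role of log concavity

Call an estimator *monotone* if it is nondecreasing in each observation.

**THEOREM 3.1.** *For a positive continuous density $p$ the following are equivalent:*

(i) *$p$ is log concave;*

(ii) *at each $\varepsilon>0$ some L-estimator with nonnegative weights attains Sievers' bound;*

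(iii) *at each term of some sequence $\varepsilon_k\downarrow0$ some monotone estimator attains Sievers' bound.*

**REMARK 3.1.** Positivity cannot be omitted. For any decreasing density on $(0,\infty)$ the estimator $X_{1:n}-\varepsilon$ attains the bound; see Hayashi (2002, Lemma 2).

**PROOF OF THEOREM 3.1.** By Theorem 2.1, only (iii) ⇒ (i) needs proof. Let a monotone $\{T_n\}$ attain the bound at $\varepsilon$, and suppose that $\psi$ is not nondecreasing. There are bounded intervals $I$ and $I'$, with $I$ to the left of $I'$, such that $\inf_I\psi>\sup_{I'}\psi$. Put
$$h=1_{I'}/G(I')-1_I/G(I),\qquad dQ_\pm=(1\mp\delta h)\,dG .$$
Then $K(Q_\pm,G)=O(\delta^2)$ and $\int h\psi\,dG<0$. By (1.2), $K(Q_\pm,P_{\pm\varepsilon})<C$ for small $\delta>0$. But $Q_-$ is stochastically larger than $Q_+$, so $Q_-^n(T_n>0)\ge Q_+^n(T_n>0)$. This contradicts Lemma 1.2.

Hence $\psi$ is nondecreasing for each $\varepsilon_k$. The piecewise linear interpolant of $V$ on $2\varepsilon_k\mathbb Z$ is therefore convex, and it converges to $V$. □

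For the Cauchy density an M-estimator attains the bound when $\varepsilon$ is small (Kester and Kallenberg, 1986, Example 3.2). L-estimators fail here even if negative weights are allowed.

**THEOREM 3.2.** *In the Cauchy family no L-estimator attains Sievers' bound at any $\varepsilon>0$.*

**PROOF.** Here $\alpha=\frac12$. As $|t|\to\infty$, $g(t)$ is of exact order $t^{-2}$ and $\psi'(t)\sim-4\varepsilon t^{-2}$. Pairing $x$ with $-x$ shows that
$$\kappa=\int\psi'\,dG=2e^C\int V'(x)\sqrt{p(x)p(x-2\varepsilon)}\,dx>0.$$
For $R>\varepsilon$ let $\xi(t)=\min(t+R,0)$. For large $R$ the number $\ell=\int\psi'\xi\,dG$ is positive and of exact order $R^{-2}$.

For $s,D\ge0$ let $Q_{s,D}$ be the image of $G$ under the increasing map $\varphi(t)=t-s+D\xi(t)$. Then
$$k_\pm(s,D):=K(Q_{s,D},P_{\pm\varepsilon})-C=\int\{V(\varphi\mp\varepsilon)-V(t\mp\varepsilon)-\log\varphi'\}\,dG.$$
The derivatives of the integrand in $s$ and $D$ are bounded near $(0,0)$, uniformly in $t$. Differentiating and integrating by parts, we find for fixed $R$

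$$k_\pm(s,D)=\mp\tfrac12(D\ell-s\kappa)+o(s+D)\quad\text{as }(s,D)\to(0,0). \tag{3.1}$$

Choose $s_0>0$ such that $k_-(s,0)<0$ for $0<s\le s_0$. This choice does not involve $R$. Since $|\varphi(t)+\varepsilon|\le(1+D)|t-s+\varepsilon|$ for $t<-R$,
$$k_-(s_0,D)\le k_-(s_0,0)+G(-R)\log(1+D).$$
Take $D=R^3$ with $R$ so large that $k_-(s_0,D)<0$ and $D\ell>\kappa(s_0+1)$. For small $\delta>0$ we have $k_-(\delta,0)<0$, while (3.1) gives $k_+<0$ at the point $\delta(s_0,D)+(1-\delta)(\delta,0)$.

Let $X_1,\dots,X_n$ be a sample from $G$. For any L-estimator, $L_n(\varphi(X_1),\dots,\varphi(X_n))$ is affine in $(s,D)$. Suppose that $\{L_n\}$ attains the bound. By Lemma 1.2, with probability tending to 1 this affine function is negative at $(s_0,D)$ and $(\delta,0)$, and positive at a convex combination of these points. This is impossible. □

## 4. Rank estimators, critical errors

In this section $p$ is positive, log concave and symmetric about 0. Then $\alpha=\frac12$, $G$ is symmetric, and $\psi$ is odd and nondecreasing.

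Let $s_i$ be the sign of the observation with the $i$th smallest absolute value. We call $\{T_n\}$ a *rank estimator* if the sign of $T_n$ is almost everywhere a function of $(s_1,\dots,s_n)$.

Our candidate is constructed as follows. Let $Y_1,\dots,Y_n$ be independent copies of $Y=\frac12|\psi(X)|$, where $X$ has law $G$, and put

$$a_i=EY_{i:n},\qquad S_n=\sum_{i=1}^n a_is_i,\qquad R_n=\sup\{t:S_n(X_1-t,\dots,X_n-t)\ge0\}. \tag{4.1}$$

The scores are nonnegative and nondecreasing. Hence $S_n(X_1-t,\dots,X_n-t)$ is a nonincreasing step function of $t$, with jumps only at the averages $\frac12(X_i+X_j)$. Almost everywhere, $R_n>0$ if and only if $S_n\ge0$. So $\{R_n\}$ is a rank estimator, and by symmetry

$$\mathbb P_{-\varepsilon}(S_n\ge0)\le\mathbb P_0(|R_n|>\varepsilon)\le2\,\mathbb P_{-\varepsilon}(S_n\ge0). \tag{4.2}$$

**THEOREM 4.1.** (i) *Suppose that $V'$ is locally absolutely continuous and $V''\le M(1+|V'|)$ for some constant $M$. Then $\{R_n\}$ attains Sievers' bound for all sufficiently small $\varepsilon$.*

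(ii) *Without any smoothness assumption, no rank estimator attains the bound if $\varepsilon V'(\varepsilon)>8\pi$. In particular none does for large $\varepsilon$.*

In two families $R_n$ does not depend on $\varepsilon$. For the standard normal density, $G=P_0$ and $Y=\varepsilon|X|$, so $R_n$ is the normal scores estimator. For the logistic density, (2.6) shows that $Y$ is uniform on $(0,\varepsilon)$. The scores are then Wilcoxon scores, and $R_n$ is the estimator of Hodges and Lehmann (1963), the upper median of $\frac12(X_i+X_j)$, $i\le j$.

**THEOREM 4.2.** *In each of these two families there is a number $\varepsilon_c$ such that $\{R_n\}$ attains Sievers' bound if and only if $\varepsilon\le\varepsilon_c$.*

(i) *In the normal family $C=\varepsilon^2/2$ and $1\le\varepsilon_c\le2$.*

(ii) *In the logistic family $C=\log(\varepsilon^{-1}\sinh\varepsilon)$ and $\pi\le\varepsilon_c\le k_0$, where $k_0=4.493\ldots$ is the least positive root of $\tan k=k$. Moreover, for all $n$ and all $\varepsilon<\pi$,*

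$$\mathbb P_0(|R_n|>\varepsilon)\le2\exp\Big\{\frac{\pi^2\varepsilon^2}{12(\pi^2-\varepsilon^2)}\Big\}\Big(\frac{\varepsilon}{\sinh\varepsilon}\Big)^n. \tag{4.3}$$

*For $\varepsilon>2$ and $\varepsilon>k_0$, respectively, no rank estimator attains the bound.*

**REMARK 4.1.** In the logistic family one estimator is thus optimal for a whole interval of errors, whereas the maximum likelihood estimator is optimal for none. Indeed $1$, $\psi$ and $V'=\tanh(x/2)$ are linearly independent. So there is a bounded $h$ with $\int h\,dG=0$ and $\int h\psi\,dG<0<\int hV'\,dG$. Let $dQ=(1+\delta h)\,dG$ with $\delta>0$ small. Then $K(Q,P_{-\varepsilon})<C$, while the maximum likelihood estimator is positive with $Q^n$-probability tending to 1. Lemma 1.2 applies.

The positive results rest on transportation inequalities. Let $c$ be an even continuous cost function, nondecreasing on $[0,\infty)$. A law $\nu$ *satisfies $T(c)$* if every law $\mu$ admits a coupling $Y'\sim\mu$, $Y\sim\nu$ with $Ec(Y'-Y)\le K(\mu,\nu)$. We use the following known facts.

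(a) The standard normal law satisfies $T(t^2/2)$. The double exponential law satisfies $T(c_0\min(t^2,|t|))$ for an absolute constant $c_0>0$ (Talagrand, 1996).

(b) The uniform law on $(0,1)$ satisfies $T(\pi^2t^2/2)$. On a circle of length 2 this follows from the sharp logarithmic Sobolev inequality (Weissler, 1980) and the theorem of Otto and Villani (2000). Folding the circle gives the interval.

(c) If $\nu$ satisfies $T(c)$, its image under an $\ell$-Lipschitz map satisfies $T(c(\cdot/\ell))$.

(d) If $\nu$ satisfies $T(c)$, every law $\mu$ on $\mathbb R^n$ admits a coupling with $\nu^n$ such that $E\sum c(Y_i'-Y_i)\le K(\mu,\nu^n)$ (Marton, 1986; Talagrand, 1996).

The next proof uses (d) in its dual form, as in Bobkov and Götze (1999).

**LEMMA 4.3.** *Let the law $\nu$ of $Y$ satisfy $T(c)$ with $c$ convex, and let $\log\cosh(x+y)\le c(x)+d(y)$ for all $x,y$. Then*

$$\mathbb P_0(|R_n|>\varepsilon)\le2\exp\Big\{-nC+\sum_{i=1}^nE\,d(Y_{i:n}-a_i)\Big\}. \tag{4.4}$$

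*In particular, if $\nu$ satisfies $T(\log\cosh)$, then $\{R_n\}$ attains Sievers' bound.*

**PROOF.** Under $G^n$ the $s_i$ are independent fair signs, independent of the variables $Y_i=\frac12|\psi(X_i)|$. Also $\frac12\sum\psi(X_i)=\sum s_iY_{i:n}$. Bounding the indicator below by $e^{S_n}$, we obtain

$$e^{nC}\,\mathbb P_{-\varepsilon}(S_n\ge0)=E\big[e^{-\sum s_iY_{i:n}}1_{\{S_n\ge0\}}\big]\le\int e^{\Phi}\,d\nu^n, \tag{4.5}$$

where $\Phi(y)=\sum\log\cosh(y_{i:n}-a_i)$. Since $c$ is convex, sorting two vectors $y'$ and $y$ does not increase $\sum c(y_i'-y_i)$. Hence
$$\Phi(y')\le\sum c(y_i'-y_i)+\sum d(y_{i:n}-a_i).$$
By (d), every $\mu$ with $K(\mu,\nu^n)<\infty$ satisfies
$$\int\Phi\,d\mu-K(\mu,\nu^n)\le\sum E\,d(Y_{i:n}-a_i).$$
The supremum of the left-hand side is $\log\int e^\Phi\,d\nu^n$, by the Gibbs variational formula. Together with (4.2) this proves (4.4).

For $c=\log\cosh$ we may take $d(y)=|y|$. Let $F_n$ and $\tilde F_n$ be the empirical distribution functions of two independent samples from $\nu$. Jensen's inequality gives
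$$n^{-1}\sum E|Y_{i:n}-a_i|\le n^{-1}\sum E|Y_{i:n}-\tilde Y_{i:n}|=\int E|F_n-\tilde F_n|\,dy.$$
The last integral tends to 0 by dominated convergence, since $EY<\infty$. □

For the negative results put $\chi(u)=\frac12\psi(G^{-1}(\frac{1+u}2))$, $0<u<1$. This function is locally Lipschitz. It is square integrable because $\int_0^1\cosh\chi\,du=e^C$.

**LEMMA 4.4.** *Let $\eta$ be locally Lipschitz on $(0,1)$ with limit 0 at both ends, and let $\chi'\eta\in L^2(0,1)$. If*

$$\int_0^1\eta'^2\,du<\min_\tau\int_0^1(\chi'\eta-\tau\chi)^2\,du, \tag{4.6}$$

*then no rank estimator attains Sievers' bound.*

**PROOF.** The residual $\rho=\chi'\eta-\tau\chi$ at the minimizing $\tau$ satisfies

$$\int\rho\chi\,du=0,\qquad A:=\int(\eta'^2+\rho^2-2\rho\chi'\eta)\,du<0. \tag{4.7}$$

Replace $\eta$ by $\operatorname{sgn}(\eta)(|\eta|-1/j)_+$ with $j$ large, and replace $\rho$ by a close bounded $L^2$-approximation orthogonal to $\chi$. Then (4.7) still holds, and $\eta$ is Lipschitz with compact support.

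Let $U$ be uniform on $(0,1)$, and let $s$ be a random sign with $E(s\mid U)=\delta\rho(U)$. Define $Q_\pm$ as the law of
$$s\,G^{-1}\big(\tfrac12\{1+U\pm\delta\eta(U)\}\big).$$
For small $\delta$ both maps $u\mapsto u\pm\delta\eta(u)$ are increasing bijections of $(0,1)$. Therefore $(s_1,\dots,s_n)$ has the same law under $Q_+^n$ and $Q_-^n$.

The absolute value contributes $-\int\log(1\pm\delta\eta')\,du$ to $K(Q_\pm,G)$, and the sign contributes $\frac12\delta^2\int\rho^2\,du+o(\delta^2)$. Since $\int\eta'\,du=0$,
$$K(Q_\pm,G)=\tfrac12\delta^2\int(\eta'^2+\rho^2)\,du+o(\delta^2).$$
By (4.7) and dominated convergence,
$$\tfrac12\int\psi\,dQ_\pm=\delta\int\rho(u)\,\chi(u\pm\delta\eta(u))\,du=\pm\delta^2\int\rho\chi'\eta\,du+o(\delta^2).$$
Now (1.2) gives $K(Q_\pm,P_{\pm\varepsilon})=C+\frac12A\delta^2+o(\delta^2)<C$ for small $\delta$. A rank estimator has $Q_+^n(T_n>0)=Q_-^n(T_n>0)$, so by Lemma 1.2 it cannot attain the bound. □

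With $u=2G(x)-1$ and $\eta(u)=2g(x)\xi(x)$, condition (4.6) becomes

$$\int_0^\infty(\xi'-W'\xi)^2\,dG<\min_\tau\int_0^\infty(\tfrac12\psi'\xi-\tau\psi)^2\,dG. \tag{4.8}$$

**PROOF OF THEOREM 4.1.** Write $b=\frac12\psi'$.

(i) For $x\ge0$ the assumption gives
$$b(x)\le\varepsilon M\{1+V'(x+\varepsilon)\}=\varepsilon M\{1+W'(x)+b(x)\}.$$
Thus $b\le2\varepsilon M(1+W')$ when $\varepsilon M\le\frac12$. By log concavity, the hazard rate $g/(1-G)$ on $[0,\infty)$ is at least $W'$ and at least $2g(0)\ge2p(\varepsilon)$.

It follows that $Y$ is a Lipschitz function of the standard exponential variable $-\log\{2(1-G(|X|))\}$, with constant
$$\ell=2\varepsilon M\Big(1+\frac1{2p(\varepsilon)}\Big).$$
For small $\varepsilon$ we have $\ell\le\min(c_0,1)$. Since $\log\cosh t\le\min(t^2,|t|)$, facts (a) and (c) then give $T(\log\cosh)$. Apply Lemma 4.3.

(ii) Let $v$ be a linear combination of $\sin(\pi x/\varepsilon)$ and $\sin(2\pi x/\varepsilon)$ on $[0,\varepsilon]$, extended by zero, and put $\xi=v/\sqrt g$. Choose $v\ne0$ such that $\int_0^\infty b\xi\psi\,dG=0$. Then (4.8) reads
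$$\|v'-\tfrac12W'v\|<\|bv\|,$$
with norms in $L^2(0,\varepsilon)$. Almost everywhere on $(0,\varepsilon)$,
$$2b=V'(\varepsilon+x)+V'(\varepsilon-x),\qquad 2W'=V'(\varepsilon+x)-V'(\varepsilon-x).$$
So $0\le W'\le b$ and $b\ge\frac12V'(\varepsilon)$ there. Consequently
$$\|v'-\tfrac12W'v\|\le\frac{2\pi}\varepsilon\|v\|+\tfrac12\|bv\|\le\Big(\frac{4\pi}{\varepsilon V'(\varepsilon)}+\frac12\Big)\|bv\|<\|bv\|.$$
Apply Lemma 4.4. □

**PROOF OF THEOREM 4.2.** By (a)–(c), the law of $Y$ satisfies $T(t^2/(2\omega))$, with $\omega=\varepsilon^2$ in the normal case and $\omega=\varepsilon^2/\pi^2$ in the logistic case. Since $\log\cosh t\le t^2/2$, Lemma 4.3 shows that the bound is attained when $\omega\le1$.

For $\omega<1$ we may use (4.4) with $c(t)=t^2/(2\omega)$ and $d(t)=t^2/(2(1-\omega))$. The variances of the order statistics of a uniform $(0,1)$ sample sum to $n/(6(n+1))$. This gives (4.3).

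For the upper limit in the normal case, take $\xi=x^3-3x$. It is orthogonal to $\psi=2\varepsilon x$, and $\xi'-x\xi=-(x^4-6x^2+3)$. These Hermite polynomials have second moments 6 and 24. Hence (4.8) holds when $24<6\varepsilon^2$, that is, when $\varepsilon>2$.

In the logistic case $\chi(u)=\varepsilon u$. Take $\eta(u)=\sin k_0u-u\sin k_0$, and note that $\int_0^1u\sin k_0u\,du=0$. With $I=\int_0^1\sin^2k_0u\,du$, the right-hand side of (4.6) equals $\varepsilon^2I$. The left-hand side equals $-\int\eta\eta''\,du=k_0^2I$. Hence (4.6) holds when $\varepsilon>k_0$.

It remains to show that the errors at which $\{R_n\}$ is optimal form an interval. In both families the joint law of $(s_i,Y_{i:n}/\varepsilon)_{i\le n}$ under $G^n$ does not depend on $\varepsilon$. Neither does the set of sign vectors with $S_n\ge0$. So the middle term $B_n(\varepsilon)$ of (4.5) is a Laplace transform in $\varepsilon$, with $\frac12\le B_n(0)\le1$. Thus
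$$\beta(\varepsilon)=\limsup_{n\to\infty} n^{-1}\log B_n(\varepsilon)$$
is convex on $[0,\infty)$ and $\beta(0)=0$. By (4.2) and Proposition 1.1, $0\le\beta\le C$, and the bound is attained exactly where $\beta=0$. The zero set of $\beta$ is therefore an interval $[0,\varepsilon_c]$. □

**EXAMPLE 4.1.** The double exponential density is not covered by Theorem 4.1(i), but $\{R_n\}$ attains the bound for all $\varepsilon\le\frac32$. Here $\chi(u)=\min\{(1+\varepsilon)u,\varepsilon\}$. Given $\mu\ll\nu$, let $H$ be the distribution function on $(0,1)$ with density $(d\mu/d\nu)\circ\chi$, and put $\delta=\sup|H(u)-u|$. The coupling $Y'=\chi(H^{-1}(U))$, $Y=\chi(U)$ satisfies
$$|Y'-Y|\le(1+\varepsilon)\delta,\qquad E|Y'-Y|=\int|H(u)-u|\,d\chi(u)\le\varepsilon\delta.$$
By Pinsker's inequality,
$$E\log\cosh(Y'-Y)\le\tfrac12\varepsilon(1+\varepsilon)\delta^2\le2\delta^2\le K(\mu,\nu),$$
and Lemma 4.3 applies. For these errors an M-, an L- and an R-estimator are all optimal.

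**REMARK 4.2.** The exact values of the two critical errors in Theorem 4.2 are not determined here.

## REFERENCES

BAHADUR, R. R., GUPTA, J. C. and ZABELL, S. L. (1980). Large deviations, tests and estimates. In *Asymptotic Theory of Statistical Tests and Estimation* (I. M. Chakravarti, ed.) 33–64. Academic, New York.

BAHADUR, R. R. and RANGA RAO, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31** 1015–1027.

BOBKOV, S. G. and GÖTZE, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **163** 1–28.

BOISTARD, H. (2007). Large deviations for L-statistics. *Statist. Decisions* **25** 89–125.

COMPTON, S. and VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

GROENEBOOM, P., OOSTERHOFF, J. and RUYMGAART, F. H. (1979). Large deviation theorems for empirical probability measures. *Ann. Probab.* **7** 553–586.

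GUPTA, S., LEE, J. C. H., PRICE, E. and VALIANT, P. (2023). Minimax-optimal location estimation. *Adv. Neural Inf. Process. Syst.* **36**.

HAYASHI, M. (2002). Two non-regular extensions of the large deviation bound. arXiv:math/0212076.

HODGES, J. L. and LEHMANN, E. L. (1963). Estimates of location based on rank tests. *Ann. Math. Statist.* **34** 598–611.

HUBER, P. J. (1968). Robust confidence limits. *Z. Wahrsch. verw. Gebiete* **10** 269–278.

KESTER, A. D. M. (1985). *Some Large Deviation Results in Statistics.* CWI Tract 18, Amsterdam.

KESTER, A. D. M. and KALLENBERG, W. C. M. (1986). Large deviations of estimators. *Ann. Statist.* **14** 648–664.

MARTON, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* **32** 445–446.

MCCANN, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* **128** 153–179.

NIKITIN, YA. YU. (1994). Local Chernoff and Hodges–Lehmann efficiencies of linear rank symmetry tests. *J. Math. Sci.* **68** 551–559.

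OTTO, F. and VILLANI, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173** 361–400.

SIEVERS, G. L. (1978). Estimates of location: A large deviation comparison. *Ann. Statist.* **6** 610–618.

TALAGRAND, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

WANG, Q. and GAO, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

WEISSLER, F. B. (1980). Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.* **37** 218–234.
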